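# A short proof that a matrix inequality problem from output feedback design is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fu and Luo showed that it is NP-hard to find positive definite matrices $X$ and $Y$ which satisfy one strict linear matrix inequality each and are inverses of one another. We give a shorter proof, by a transformation from set splitting. One explicit affine map, whose values have the same order as $X$, serves for both inequalities. The only fact needed about definite matrices is that their principal minors of orders one and two are positive.

*Keywords:* Linear matrix inequality; Output feedback control; Set splitting; Computational complexity

## 1. Main result

Let $\mathbb{R}_s^n$ be the space of real symmetric matrices of order $n$, and write $P>0$ or $P<0$ when $P$ is positive or negative definite. We consider the following problem: *For affine maps $L_1,L_2:\mathbb{R}_s^n\to\mathbb{R}_s^n$ with rational coefficients, decide whether there are $X,Y\in\mathbb{R}_s^n$ with*

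$$X>0,\quad Y>0,\quad L_1(X)<0,\quad L_2(Y)<0,\quad XY=I. \tag{1}$$

Conditions of this form describe the existence of fixed order output feedback controllers [5, 7]. Two related problems, bilinear matrix inequality feasibility and stabilization by a gain with bounded entries, were shown to be NP-hard by Toker and Özbay [11] and by Blondel and Tsitsiklis [3], respectively.

The NP-hardness of (1) is due to Fu and Luo [4]. They represent each variable of a 3-SAT instance by two diagonal entries of $X$ and two of $Y$, and impose equations that force these entries to be $2$ or $\frac12$. Because (1) allows only strict inequalities, they then relax the equations by a tolerance and estimate the roots of a perturbed quadratic. The only other route we know passes through the recent hardness results for static output feedback, which take considerably more work (see Section 2).

We reprove their theorem in the following form. The proof is in Section 3.

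**Theorem 1.** *Problem* (1) *is* NP-*hard. This remains true when $L_1=L_2$ and all coefficients are integers of absolute value at most $30n$.*

Three ideas are taken from [4]: truth values are reciprocal numbers on the diagonal, a clause is a lower bound on a sum of diagonal entries, and small off-diagonal entries keep $X_{ii}Y_{ii}$ under control. The simplification comes from two changes.

First, we do not force the diagonal entries towards prescribed values. For set splitting it is enough that $X_{ii}$ and $Y_{ii}$ cannot both be large. The paired entries, the relaxed equations and the quadratic are therefore not needed.

Second, we write no separate inequalities for the off-diagonal entries, since definiteness already bounds them. As a result our map takes values in $\mathbb{R}_s^n$, as the problem requires. The construction in [4] lists a number of scalar inequalities that is quadratic in the order of $X$, and does not discuss how to fit them into a matrix of that order.

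## 2. Output feedback stabilization vs. the matrix inequality problem

This section is background and is not used in the proof. Consider the system

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb{R}^n,$$

and let the columns of $U$ and $V$ be bases of the null spaces of $C$ and $B^{\mathrm T}$. It is known [5, 7] that some static feedback $u=Ky$ stabilizes the system if and only if there are positive definite $X,Y$ with

$$U^{\mathrm T}(A^{\mathrm T}X+XA)U<0,\qquad V^{\mathrm T}(AY+YA^{\mathrm T})V<0,\qquad XY=I. \tag{2}$$

Appending diagonal blocks $-I$ turns (2) into an instance of (1). Controllers of any fixed order are covered by enlarging the state.

Static output feedback stabilization was proved NP-hard in 2026 by Löfberg [9], by Ahmadi, Chaudhry, Narang and Tang [1], by Barkai and Shames [2] and by Liu [8]. By (2), each of these results implies that (1) is NP-hard. Their reductions must, however, produce an actual control system. For this purpose [9] uses frequency separation and Rouché's theorem, and [1] uses a Lyapunov-type criterion and a gluing lemma for a matrix equation. The reduction below is free to choose the affine maps, and needs no such tools.

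## 3. Proof of Theorem 1

### *3.1. Set splitting problem*

An instance consists of subsets of $\{1,\dots,p\}$, each with at most four elements. It is convenient to number them $S_{p+1},\dots,S_n$, so that $n$ counts the elements and the sets together. The question is whether some $T\subseteq\{1,\dots,p\}$ *splits* every $S_k$, meaning that $S_k$ has an element in $T$ and an element outside $T$.

This problem is NP-complete; see [10] and [6, problem SP4]. For completeness we recall the standard transformation from 3-SAT. The elements are the literals and one extra element $f$. The sets are the pairs $\{z,\bar z\}$ and the clauses, each with $f$ added. The true literals of a satisfying assignment split all these sets. Conversely, if $T$ splits them, we may assume $f\notin T$ by passing to the complement. Then $T$ contains exactly one literal of each pair and at least one literal of each clause, so it is a satisfying assignment.

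### *3.2. The transformation*

**Proof of Theorem 1.** Given an instance of set splitting, define an affine map $M:\mathbb{R}_s^n\to\mathbb{R}_s^n$ by

$$
\begin{aligned}
M(X)_{ii}&=9-X_{ii}, && 1\leqslant i\leqslant p,\\
M(X)_{kk}&=\Big(\sum_{i\in S_k}X_{ii}\Big)-8, && p<k\leqslant n,\\
M(X)_{ij}&=30n\,X_{ij}, && i\neq j,
\end{aligned}\tag{3}
$$

and put $L_1=L_2=-M$. This takes polynomial time, and the coefficients are integers of absolute value at most $30n$. We show that (1) is solvable if and only if some $T$ splits every $S_k$.

Suppose that $T$ splits every $S_k$. Let $X$ be diagonal, with $X_{ii}=8$ for $i\in T$ and $X_{ii}=\frac18$ for all other $i$, and let $Y=X^{-1}$. Then $M(X)$ and $M(Y)$ are diagonal, and their first $p$ diagonal entries are at least $1$. For both $X$ and $Y$, each sum in (3) contains a term $8$ and a term $\frac18$, so the remaining diagonal entries are positive too. Hence (1) holds.

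Conversely, suppose that $X,Y$ satisfy (1). The diagonal entries of $X$ and $M(X)$ are positive, so $0<X_{ii}<9$ for $i\leqslant p$. Every diagonal entry of $M(X)$ is therefore less than $4\cdot9-8<30$. The $2\times2$ principal minors of $M(X)$ are positive, which gives

$$30n\,|X_{ij}|<\sqrt{M(X)_{ii}\,M(X)_{jj}}<30,\qquad i\neq j.$$

Thus $|X_{ij}|<1/n$ for $i\ne j$, and in the same way $|Y_{ij}|<1/n$. The diagonal of $XY=I$ now yields

$$X_{ii}Y_{ii}=1-\sum_{j\neq i}X_{ij}Y_{ji}<2\qquad\text{for all } i. \tag{4}$$

Let $T=\{i\leqslant p: X_{ii}>2\}$, and consider any $S_k$. Since $M(X)_{kk}>0$ and $|S_k|\leqslant4$, some $i\in S_k$ has $X_{ii}>2$, so $i\in T$. Likewise, since $M(Y)_{kk}>0$, some $j\in S_k$ has $Y_{jj}>2$. Then $X_{jj}<1$ by (4), so $j\notin T$. Hence $T$ splits every $S_k$. □

## 4. Conclusion

The single map (3) suffices to prove the theorem of Fu and Luo. Finding a solution of (1) is NP-hard as well, because a splitting can be read off the diagonal of any solution. The coefficients are $O(n)$, so the hardness holds in the strong sense. Our instances are not claimed to come from control systems, and for the hardness of stabilization itself we refer to [1, 2, 8, 9].
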